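# On the number of parameters in robust semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider robust semidefinite programs whose data are polynomial in a parameter ranging over a compact semialgebraic set $S$ of dimension $d\geq1$. We prove that $S$ is the joint spectrum of commuting symmetric matrices of trigonometric polynomials in $d$ variables, and that every such program is exactly equivalent to one on the box $[-1;+1]^d$, with the same decision variables. For $d\geq 2$ this number of parameters is optimal: if $k\geq6$, the polynomials of degree at most $k$ that are nonnegative on $S$ cannot be described by a robust linear matrix inequality with $d-1$ parameters, whatever its size, its degree and its number of auxiliary variables. If moreover $d\geq4$, the dual cone requires more than $k/6$ parameters.

**Keywords:** robust optimization, semidefinite representations, matrix polynomials, joint spectrum

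**AMS subject classifications:** 90C22, 90C34, 14P10

## 1 Introduction

In a robust semidefinite program, a linear matrix inequality (LMI) must hold for every value of an uncertain parameter [2]. When the dependence on the parameter is polynomial, convergent sequences of ordinary semidefinite programs are available, following Lasserre [16], Parrilo [17] and Scherer and Hol [22]. Sharp convergence rates for scalar problems have recently been announced [23].

For parameters in a box, Bliman [3] obtained such a sequence by moving the parameters to the unit circle and eliminating them in turn with the Kalman-Yakubovich-Popov lemma. His method has two limitations. First, polynomial changes of variables extend it to ellipses or spheres but, as he notes, not to all the sets treated by Lasserre and Parrilo. Second, only the last parameter is eliminated exactly, while the others call for matrices of unbounded size. Both lead to the same question. *Given an uncertainty set $S$, how many box parameters are needed to rewrite robust LMIs on $S$ exactly, if the matrices may be enlarged and decision variables added?*

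Scheiderer settled the case of zero parameters. Nonnegativity on $S$ of polynomials of given degree is described by an ordinary LMI with auxiliary variables when $\dim S\leq1$ [20], and this fails in high degree when $\dim S\geq2$ [21]. His obstruction does not say whether, for instance, two parameters would always suffice. As for changes of variables, Fernando and Ueno [8] represent large classes of sets as polynomial images of balls. Carbone and Fernando [5] reach all compact semialgebraic sets connected by analytic paths, but with Nash maps, which do not preserve polynomial data. Polynomial maps cannot even reach an oval of an elliptic curve.

We show here that the answer is $\dim S$, for every compact semialgebraic $S$ of dimension at least two and data of degree at least six. Since the method of [3] accepts matrices of any size, one may substitute *commuting matrices* for the parameters, and we prove that every compact semialgebraic set is reached in this way. The matching lower bound shows that the convex sets described with $1,2,3,\dots$ parameters form a strictly increasing chain, of which Scheiderer's counterexamples give the first step. We also show that, from four parameters on, these classes are not closed under duality.

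Several ideas are borrowed. The upper bound uses Hermite's trace form, as in the theory of real fibered morphisms [14], and a variant of Scheiderer's theorem on totally real divisors [19]. Symmetrizing a matrix by factoring a definite form goes back to work on the eigenvalues of symmetric matrices over rings [1, 13]. Here we must in addition preserve commutation and control all the eigenvalues. The lower bound uses a cone factorization in the manner of [9], and the rescaled Motzkin polynomial of [21], in an analytic form close to [7].

Notations are fixed in §2. The key result, on matrix-valued changes of variables, is Theorem 2 in §3. The number of parameters is determined in §4 (Theorem 5). Consequences for robust semidefinite programming are drawn in §5 (Corollaries 8 and 9). A geometric lemma is proved in the Appendix.

## 2 Notations

We write $I_n$ for the identity matrix, $\otimes$ for the Kronecker product, and $M^T$, $M^*$ for the transpose and the conjugate transpose. The space of real symmetric $n\times n$ matrices is $\mathcal S^n$, and $M>0$, $M\geq0$ mean positive definite and semidefinite. The unit circle is $\partial\mathbb D$. The ring $\mathcal T_m$ of real trigonometric polynomials consists of the real-valued polynomial functions of $z,\bar z$ on $(\partial\mathbb D)^m$.

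Let $M=(M_1,\dots,M_N)$ be commuting matrices. Their *joint spectrum* $\sigma(M)$ is the set of $y\in\mathbb C^N$ such that $M_jv=y_jv$ for all $j$, for some $v\neq0$. For a polynomial $G(y)=\sum_\alpha G_\alpha y^\alpha$ with coefficients in $\mathcal S^n$, let
$$G(M)\stackrel{\rm def}{=}\sum_\alpha G_\alpha\otimes M_1^{\alpha_1}\cdots M_N^{\alpha_N}.$$

We use the following facts on semialgebraic sets and maps [4]. Taking images or closures does not increase the dimension. Surjective maps have semialgebraic sections. A map defined on an open set is analytic on a dense open subset. A set of dimension at least $j$ has a coordinate projection with nonempty interior in $\mathbb R^j$.

## 3 Matrix-valued changes of variables

We first record how substituting matrices acts on positiveness.

**Lemma 1.** *Let $H\in\mathcal S^r$ be positive definite, and let $M_1,\dots,M_N$ be commuting real matrices with all $HM_j$ symmetric. Then $\sigma(M)\subset\mathbb R^N$. For any polynomial $G:\mathbb R^N\to\mathcal S^n$, the matrix $(I_n\otimes H)G(M)$ is symmetric, and it is positive definite (resp. semidefinite) if and only if $G(y)$ is so for all $y\in\sigma(M)$.* ■

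*Proof.* The $M_j$ are self-adjoint for the scalar product defined by $H$. Hence there is a real $T$ with $T^THT=I_r$ and all $D_j=T^{-1}M_jT$ diagonal. Then
$$(I_n\otimes T)^T(I_n\otimes H)G(M)(I_n\otimes T)=G(D).$$
Up to a permutation, $G(D)$ is block diagonal with blocks $G(y)$, $y\in\sigma(M)$. □

The key result describes the sets obtained by such substitutions.

**Theorem 2.** *Let $S\subset\mathbb R^N$ be nonempty and let $m\geq1$. The following three properties are equivalent.*

*(i) $S$ is compact, semialgebraic, and of dimension at most $m$.*

*(ii) There exist an integer $r$ and polynomial maps $H:\mathbb R^m\to\mathcal S^r$ and $M_1,\dots,M_N:\mathbb R^m\to\mathbb R^{r\times r}$ such that the $M_j$ commute, the $HM_j$ are symmetric, $H>0$ on $[-1;+1]^m$, and*
$$S=\bigcup_{\delta\in[-1;+1]^m}\sigma(M(\delta)).$$

*(iii) There exist commuting symmetric matrices $A_1,\dots,A_N$ with entries in $\mathcal T_m$ such that*
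$$S=\bigcup_{z\in(\partial\mathbb D)^m}\sigma(A(z)).\qquad ■$$

The changes of variables of [3] are the case of $1\times1$ matrices in *(iii)*. For a simple example beyond them, the curve $y_1^4+y_2^2=1$ has genus one, so it admits no nonconstant trigonometric parametrization. With $z=e^{\mathrm i\theta}$, it is the joint spectrum of
$$A_1=\cos\theta\, I_2,\qquad A_2=\sin\theta\begin{pmatrix}1&\cos\theta\\ \cos\theta&-1\end{pmatrix}.$$

One cannot require $H=I_r$ in *(ii)*, even for the circle. Indeed, symmetric polynomial matrices with $M_1^2+M_2^2=I_r$ are bounded on $\mathbb R^m$, hence constant. Passing to the variables $z$ is what allows $H$ to be removed.

*Proof of Theorem 2.* Assume *(iii)*. The set of pairs $(z,y)$ with $y\in\sigma(A(z))$ is compact and semialgebraic. It has finite fibres over $(\partial\mathbb D)^m$, hence dimension $m$. Its projection $S$ therefore satisfies *(i)*.

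The remaining implications take three steps.

1. We cover $S$ by branched coverings of affine space that have only real points above a small box. Their trace forms give *(ii)*.
2. We enlarge $H$ to a definite matrix whose inverse also has entries in $\mathcal T_m$.
3. We factor this matrix and obtain *(iii)*.

• **1.** Assume *(i)*. Varieties and morphisms are defined over $\mathbb R$, and their fibres include the complex points. The next statement is proved in the Appendix.

**Lemma 3.** *A compact semialgebraic set $S\subset\mathbb R^N$ of dimension at most $m$ is a finite union of sets $\phi(X(\mathbb R))$ with the following properties.*

- *$X$ is a smooth, geometrically irreducible affine variety of some dimension $d\leq m$, the set $X(\mathbb R)$ is compact, and $\phi:X\to\mathbb A^N$ is a morphism.*
- *For every $p\in X(\mathbb R)$, there is a finite morphism $\pi:X\to\mathbb A^d$ whose fibre $\pi^{-1}(0)$ is reduced, contains $p$, and consists of real points.* ■

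Fix $X,\phi,p,\pi$ as in the lemma. A finite morphism between smooth irreducible varieties of equal dimension is flat. Thus $\mathbb R[X]$ is a finitely generated projective module over $\mathbb R[t_1,\dots,t_d]$, where $t_i$ acts as $\pi_i$. It is free by the Quillen-Suslin theorem [15].

Choose a basis $b_1,\dots,b_r$. For $f\in\mathbb R[X]$, let $M_f(t)$ be the matrix of multiplication by $f$, and put
$$H(t)\stackrel{\rm def}{=}\big(\operatorname{tr}M_{b_ib_j}(t)\big)_{i,j}.$$
The matrices $M_f$ commute, and $HM_f=(\operatorname{tr}M_{fb_ib_j})_{i,j}$ is symmetric.

For $t\in\mathbb R^d$, the matrix $H(t)$ represents the form $f\mapsto\operatorname{tr}(f^2)$ on the $r$-dimensional algebra of the fibre $\pi^{-1}(t)$. This form is positive definite exactly when the algebra is $\mathbb R^r$: a nonzero nilpotent element is isotropic, and a factor $\mathbb C$ gives a negative value. In that case the fibre consists of $r$ real points, and
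$$\sigma\big(M_{\phi_1}(t),\dots,M_{\phi_N}(t)\big)=\phi(\pi^{-1}(t)).$$

By Lemma 3, $H(0)>0$. Hence $H>0$ on $[-\rho;+\rho]^d$ for some $\rho>0$. The inverse image of this box under $\pi$ lies in $X(\mathbb R)$ and is a neighbourhood of $p$ there. Substituting $t=\rho(\delta_1,\dots,\delta_d)$, we obtain *(ii)* for the image of this neighbourhood under $\phi$.

Finitely many such neighbourhoods cover each $X(\mathbb R)$. Placing all the corresponding matrices on a block diagonal gives *(ii)* for $S$.

• **2.** We shall use two known factorization results: see [3, Theorem 5] or [6] for the first, and [18] for the second.

**Theorem 4.** *(a) A symmetric matrix $\Omega$ with entries in $\mathcal T_m$ that is positive definite on $(\partial\mathbb D)^m$ equals $C^TC$, for some rectangular matrix $C$ with entries in $\mathcal T_m$.*

*(b) An $n\times n$ trigonometric polynomial matrix in one variable, of degree at most $\kappa$ and positive semidefinite on $\partial\mathbb D$, equals $B(z)^*B(z)$ for some $n\times n$ complex polynomial matrix $B$ of degree at most $\kappa$.* ■

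In *(a)*, the references provide $\Omega=B^*B$, and $C$ is obtained by stacking the real and imaginary parts of $B$.

Assume *(ii)* and substitute $\delta=(z+\bar z)/2$, so that $H$ and the $M_j$ have entries in $\mathcal T_m$. Choose $c>0$ with $c\det H>1$ everywhere. By Theorem 4*(a)*,
$$c\det H-1=a_1^2+\dots+a_s^2,\qquad a_i\in\mathcal T_m .$$
Let $q=2^s$. The symmetric matrices
$$\Gamma_i\stackrel{\rm def}{=}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{2^{s-i}},\qquad i=1,\dots,s,$$
anticommute and have square $I_q$. Therefore $E=\sum_ia_i\Gamma_i$ satisfies $E^2=(c\det H-1)I_q$.

The matrix $\tilde H=c(\det H)H^{-1}$ has entries in $\mathcal T_m$. Define
$$\Omega\stackrel{\rm def}{=}\begin{pmatrix}I_q\otimes H&E\otimes I_r\\E\otimes I_r&I_q\otimes\tilde H\end{pmatrix},\qquad \hat M_j\stackrel{\rm def}{=}\begin{pmatrix}I_q\otimes M_j&0\\0&I_q\otimes M_j^T\end{pmatrix}.$$
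The Schur complement of the first block of $\Omega$ is $I_q\otimes H^{-1}$, so $\Omega>0$. Multiplication shows that
$$\Omega^{-1}=\begin{pmatrix}I_q\otimes\tilde H&-E\otimes I_r\\-E\otimes I_r&I_q\otimes H\end{pmatrix},$$
which has entries in $\mathcal T_m$.

Since $M_j^T=HM_jH^{-1}$, the $\hat M_j$ commute and $\sigma(\hat M)=\sigma(M)$. The same identity shows that $\tilde HM_j^T$ is symmetric. Hence so is
$$\Omega\hat M_j=\begin{pmatrix}I_q\otimes HM_j&E\otimes M_j^T\\E\otimes M_j&I_q\otimes\tilde HM_j^T\end{pmatrix}.$$

• **3.** Write $\Omega=C^TC$ by Theorem 4*(a)*, fix a point $y^0\in S$, and put
$$A_j\stackrel{\rm def}{=}C\hat M_j\Omega^{-1}C^T+y^0_j\,(I-C\Omega^{-1}C^T).$$
These matrices have entries in $\mathcal T_m$. They are symmetric, because $\hat M_j\Omega^{-1}=\Omega^{-1}(\Omega\hat M_j)\Omega^{-1}$.

At every $z$, the matrix $C$ is injective, and the whole space is the direct sum of the range of $C$ and the kernel of $C^T$. We have $A_jC=C\hat M_j$, while $A_j$ acts as the scalar $y_j^0$ on the kernel of $C^T$. Thus the $A_j$ commute, and
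$$\sigma(M)\subset\sigma(A)\subset\sigma(M)\cup\{y^0\}.$$
Taking the union over $z$ gives *(iii)*. □

## 4 Representation of convex sets with $m$ parameters

Call a subset $K$ of a finite-dimensional real space $V$ *$m$-representable* if
$$K=\{x\in V\ :\ \exists x'\in\mathbb R^p,\ \forall\delta\in[-1;+1]^m,\ F(x,x',\delta)\geq0\}, \tag{1}$$
where $F$ takes symmetric values, is affine in $(x,x')$ and is polynomial in $\delta$. No bound is placed on $p$, or on the size or degree of $F$. An $m$-representable set is also $(m+1)$-representable.

This format covers several simultaneous inequalities, as well as auxiliary variables that are polynomials of prescribed degree in $\delta$. It also covers strict inequalities. Indeed, $F>0$ on the box if and only if $F\geq tI$ there for some $t,t'$ with $\left(\begin{smallmatrix}t&1\\1&t'\end{smallmatrix}\right)\geq0$.

The $0$-representable sets are the projections of feasible sets of ordinary LMIs. By Theorem 4*(b)*, the $1$-representable sets are the same, since one may take the Gram matrix of $B^*B$ as an auxiliary variable.

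Let $\mathcal P_k(S)$ be the cone of polynomials of degree at most $k$ that are nonnegative on $S$. Let $\mathcal P_k(S)^*$ be its dual cone, which contains the evaluations at the points of $S$.

**Theorem 5.** *Let $S\subset\mathbb R^N$ be a compact semialgebraic set of dimension $d\geq2$, and let $k\geq6$.*

*(a) The cone $\mathcal P_k(S)$ is $d$-representable without auxiliary variables. No set with closure $\mathcal P_k(S)$ is $(d-1)$-representable.*

*(b) If $d\geq4$ and $m\leq k/6$, then no set with closure $\mathcal P_k(S)^*$ is $m$-representable.* ■

Applied to boxes, *(a)* shows that for every $m\geq2$ some $m$-representable cone is not $(m-1)$-representable. So the exact elimination of the last parameter in [3] has no analogue for two or more parameters, by any method that stays within (1). Applied to $S=[-1;+1]^4$ and $k=6m$, *(b)* shows that the $m$-representable cones are not closed under duality for any $m\geq4$.

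The proof rests on two lemmas. The first is a duality statement that needs no strict feasibility assumption, thanks to Theorem 2.

**Lemma 6.** *Let $K\subset V$ be nonempty and $m$-representable, with $m\geq1$. There exist a space $W$ of finite dimension $\nu$, a linear map $P:W\to V$, and a symmetric matrix $\tilde F(w,\delta)$, linear in $w\in W$ and polynomial in $\delta\in\mathbb R^m$, with the following properties.*

*(i) Each $x\in K$ equals $Pw$ for some $w$ such that $\tilde F(w,\cdot)\geq0$ on $[-1;+1]^m$.*

*(ii) For each linear form $\lambda$ nonnegative on $K$, there are vectors $v_i$ and points $\delta_i\in[-1;+1]^m$ such that*
$$\forall w\in W,\qquad\lambda(Pw)=\sum_{i=1}^\nu v_i^T\tilde F(w,\delta_i)v_i.\qquad ■$$

*Proof.* We first homogenize (1). For $w=(s,x,x')$, let $F_1(w,\delta)$ be the matrix that is linear in $w$ and equals $\operatorname{diag}(1,F(x,x',\delta))$ when $s=1$. Its first entry is $s$. Put $Pw=x$, and let $\mathcal C$ be the cone of those $w$ for which $F_1(w,\cdot)\geq0$ on the box.

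Then $K\subset P(\mathcal C)$. The elements with $s>0$ are dense in $\mathcal C$, and they satisfy $x/s\in K$. Thus $\lambda\circ P\geq0$ on $\mathcal C$ whenever $\lambda\geq0$ on $K$.

Let $W$ be the span of $\mathcal C$, and let $w_0$ be interior to $\mathcal C$ in $W$. Its first coordinate is positive, and we normalize it to $1$. For each $w\in W$ there is $c>0$ with $cw_0\pm w\in\mathcal C$, that is,
$$-cF_1(w_0,\delta)\leq F_1(w,\delta)\leq cF_1(w_0,\delta)\quad\text{on the box}. \tag{2}$$
In particular, $F_1(w,\delta)$ vanishes on the kernel of $F_1(w_0,\delta)$. Let $\Pi_\delta$ be the orthogonal projector onto this kernel, and $T_\delta$ the semidefinite square root of the Moore-Penrose inverse of $F_1(w_0,\delta)$. Define a linear map $\Lambda_\delta$ on $W$ by
$$\Lambda_\delta(w)\stackrel{\rm def}{=}T_\delta F_1(w,\delta)T_\delta+s\,\Pi_\delta .$$
Then $\Lambda_\delta(w_0)=I$, and $\Lambda_\delta(w)\geq0$ if and only if $F_1(w,\delta)\geq0$.

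The map $\delta\mapsto\Lambda_\delta$ is semialgebraic, and it is bounded by (2). The closure $\Delta$ of its image is therefore a compact semialgebraic set of linear maps, of dimension at most $m$. Moreover,
$$\mathcal C=\{w\in W:\forall\Lambda\in\Delta,\ \Lambda(w)\geq0\},\qquad \Lambda(w_0)=I\ \text{ for all }\Lambda\in\Delta.$$
Apply Theorem 2*(ii)* to $\Delta$. With $G_w(\Lambda)=\Lambda(w)$, put
$$\tilde F(w,\delta)=(I\otimes H(\delta))\,G_w(M(\delta)).$$
By Lemma 1, $\tilde F$ defines the same cone $\mathcal C$, and $\tilde F(w_0,\cdot)>0$ on the box. This proves *(i)*.

The forms $w\mapsto v^T\tilde F(w,\delta)v$, with $|v|=1$ and $\delta$ in the box, make up a compact set, and all of them are positive at $w_0$. The convex cone they generate is thus closed, and so it equals the dual of $\mathcal C$. Carathéodory's theorem now gives *(ii)*. □

The second lemma is the obstruction. It involves the Motzkin form
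$$\mu(\varepsilon,\eta)\stackrel{\rm def}{=}\varepsilon^6+\eta_1^4\eta_2^2+\eta_1^2\eta_2^4-3\varepsilon^2\eta_1^2\eta_2^2,\qquad\varepsilon\in\mathbb R,\ \eta\in\mathbb R^2,$$
which is nonnegative by the arithmetic-geometric mean inequality.

**Lemma 7.** *Let $K\subset V$ be nonempty and $m$-representable, with $m\geq1$. Let $b\mapsto\lambda_b$ be a semialgebraic map from a nonempty open set $U\subset\mathbb R^{m+1}$ to the linear forms nonnegative on $K$. Then there exist $b^0\in U$ and finitely many two-dimensional subspaces $T_i\subset\mathbb R^{m+1}$ with the following property. If $L:\mathbb R^{m+1}\to\mathbb R^2$ is linear and injective on every $T_i$, then the closure of $K$ contains no family $(x_\varepsilon)_{0<\varepsilon\leq1}$ such that*
$$\forall b\in U,\qquad\lambda_b(x_\varepsilon)=\mu\big(\varepsilon,L(b-b^0)\big).\qquad ■ \tag{3}$$

*Proof.* By Lemma 6,
$$\lambda_b(Pw)=\sum_{i=1}^\nu v_i(b)^T\tilde F(w,\delta_i(b))\,v_i(b), \tag{4}$$
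where $v_i$ and $\delta_i$ may be chosen semialgebraic in $b$. After shrinking $U$, they are analytic, each $\delta_i$ has constant rank, and $\lambda_b$ is bounded. Fix $b^0\in U$. Let $n$ be the size of $\tilde F$ and $\kappa$ its degree in $\delta$.

We show that each term of (4) is a sum of squares on a suitable surface, and that these squares are too small at $b^0$.

• **1.** For each $i$, there are an analytic surface $\Sigma_i\subset U$ through $b^0$, an analytic function $\theta_i$ on $\Sigma_i$, and a segment $\delta_i(b^0)+[-1;+1]\xi_i$ contained in the box, such that
$$\delta_i(b)=\delta_i(b^0)+\xi_i\cos\theta_i(b)\quad\text{on }\Sigma_i .$$
If $\delta_i$ has rank less than $m$, its fibre through $b^0$ has dimension at least two. We take $\Sigma_i$ inside this fibre, with $\xi_i=0$ and $\theta_i=0$. If the rank is $m$, then $\delta_i$ is a submersion, so $\delta_i(b^0)$ is interior to the box. We take a small $\xi_i\neq0$ and let $\Sigma_i$ be the inverse image of the open segment, which has dimension $(m+1)-(m-1)=2$.

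Let $T_i$ be the tangent plane to $\Sigma_i$ at $b^0$.

Suppose that $\tilde F(w,\cdot)\geq0$ on the box, and apply Theorem 4*(b)* to $\theta\mapsto\tilde F(w,\delta_i(b^0)+\xi_i\cos\theta)$. On $\Sigma_i$, the $i$-th term of (4) becomes $|B(e^{\mathrm i\theta_i})v_i|^2$. This is a sum of $2n$ squares of functions from the space $E_i$ spanned by the entries of
$$v_i\cos j\theta_i,\qquad v_i\sin j\theta_i,\qquad 0\leq j\leq\kappa.$$
The space $E_i$ is finite-dimensional, consists of analytic functions, and does not depend on $w$.

• **2.** Suppose that $L$ is injective on every $T_i$ and that (3) holds. Replace $x_\varepsilon$ by a nearby point $Pw_\varepsilon$ of $K$, with $w_\varepsilon$ as in Lemma 6*(i)*, so that (3) holds up to an error of at most $\varepsilon^7$ on $U$. All terms of (4) are nonnegative for $w=w_\varepsilon$.

Near $b^0$, the map $\eta=L(b-b^0)$ is an analytic chart on $\Sigma_i$. Let $u_\varepsilon\in E_i$ be any one of the $2n$ functions found in step 1. On a fixed closed disc $|\eta|\leq\rho$ of the chart,
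$$u_\varepsilon(\eta)^2\leq\mu(\varepsilon,\eta)+\varepsilon^7 .$$
The $u_\varepsilon$ are thus uniformly bounded on the disc. So are their fourth derivatives, because $E_i$ is finite-dimensional.

Let $\tau_\varepsilon$ be the Taylor polynomial of order three of $u_\varepsilon$ at $0$, and put $h_\varepsilon(\eta)=\varepsilon^{-3}\tau_\varepsilon(\varepsilon\eta)$. For some constant $c$,
$$|h_\varepsilon(\eta)|\leq(\mu(1,\eta)+\varepsilon)^{1/2}+c\,\varepsilon|\eta|^4\qquad\text{for }|\eta|\leq\rho/\varepsilon .$$
The cubics $h_\varepsilon$ therefore form a bounded family. Every limit point $h$, as $\varepsilon\to0$, satisfies $h^2\leq\mu(1,\cdot)$ on $\mathbb R^2$.

Such a cubic is bounded on both axes, hence constant on them, so
$$h=a+\eta_1\eta_2(a_0+a_1\eta_1+a_2\eta_2).$$
It also vanishes at the four points $(\pm1,\pm1)$, which forces $h=0$. Consequently $u_\varepsilon(0)=\varepsilon^3h_\varepsilon(0)=o(\varepsilon^3)$.

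At $b=b^0$, the right-hand side of (4) is the sum of the $2n\nu$ numbers $u_\varepsilon(0)^2$, so it is $o(\varepsilon^6)$. The left-hand side is $\varepsilon^6+O(\varepsilon^7)$. This is a contradiction. □

*Proof of Theorem 5. (a)* Take $H,M$ from Theorem 2 with $m=d$. By Lemma 1, a polynomial $f$ is nonnegative on $S$ if and only if $H(\delta)f(M(\delta))\geq0$ on $[-1;+1]^d$. This inequality is linear in $f$, which proves the first claim.

Now let $m=d-1$, and suppose that a set with closure $\mathcal P_k(S)$ is $m$-representable. Choose a coordinate projection $\varpi:\mathbb R^N\to\mathbb R^d$ such that $\varpi(S)$ contains an open ball $U$. Choose a semialgebraic map $b\mapsto y(b)\in S$ with $\varpi(y(b))=b$ on $U$, and put $\lambda_b(f)=f(y(b))$.

Lemma 7 provides $b^0$ and the planes $T_i$. A generic linear map $L$ is injective on all of them. The polynomials
$$x_\varepsilon(y)=\mu\big(\varepsilon,L(\varpi(y)-b^0)\big)$$
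belong to $\mathcal P_6(S)\subset\mathcal P_k(S)$ and satisfy (3), a contradiction.

*(b)* We may assume $m\geq1$. Suppose that a set with closure $\mathcal P_k(S)^*$ is $m$-representable. Since $d\geq4$, there are affine functions $(e,s,u_1,u_2)$ on $\mathbb R^N$ that map $S$ onto a set containing $[-1;+1]^4$.

Identify $b\in\mathbb R^{m+1}$ with a univariate polynomial of degree at most $m$. Let $U$ be a ball around $0$ so small that $|b|\leq1$ and $|b'|\leq1$ on $[-1;+1]$ for all $b\in U$. The polynomial
$$f_b\stackrel{\rm def}{=}\mu\big(e,(b(s)-u_1,\ b'(s)-u_2)\big)$$
is nonnegative and has degree at most $6m\leq k$. Hence $\lambda_b(x)=x(f_b)$ is nonnegative on $\mathcal P_k(S)^*$.

Let $b^0$ and the $T_i$ be given by Lemma 7. The Wronskian of a basis of $T_i$ is a nonzero polynomial. We can therefore choose $s^0\in[-1;+1]$ such that $Lb=(b(s^0),b'(s^0))$ is injective on every $T_i$. Let $x_\varepsilon$ be the evaluation at a point of $S$ where
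$$e=\varepsilon,\qquad s=s^0,\qquad(u_1,u_2)=Lb^0.$$
Then $x_\varepsilon\in\mathcal P_k(S)^*$ and (3) holds, a contradiction. □

**Remark 1.** For $\dim S\leq1$, Theorem 2 shows that $\mathcal P_k(S)$ is $1$-representable, hence $0$-representable. This recovers Scheiderer's result [20]. We do not determine the number of parameters for $k<6$, nor whether *(b)* extends to $d=2,3$.

## 5 Robust semidefinite programming

We can now apply the method of [3] to any compact semialgebraic uncertainty set. Its Theorem 2 associates to each polynomial matrix on a box a sequence of ordinary LMIs, indexed by an integer $l$ and affine in the coefficients of the matrix. The matrix is positive definite on the box if and only if one of these LMIs is solvable, and all the subsequent ones are then solvable too.

**Corollary 8.** *Let $S\subset\mathbb R^N$ be compact and semialgebraic of dimension $d\geq1$. Let $H,M$ be given by Theorem 2 with $m=d$, and denote by $r$ their size and by $c$ a bound on their degrees. Let $G(x,y)\in\mathcal S^n$ and $g(x,y)\in\mathbb R$ be affine in $x\in\mathbb R^p$ and polynomial of degree at most $k$ in $y$. For every $(x,\gamma)$, the following properties are equivalent.*

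*(i) $G(x,y)>0$ and $g(x,y)<\gamma$ for all $y\in S$.*

*(ii) For all $\delta\in[-1;+1]^d$,*
$$\begin{pmatrix}(I_n\otimes H(\delta))\,G(x,M(\delta))&0\\0&H(\delta)\big(\gamma I_r-g(x,M(\delta))\big)\end{pmatrix}>0. \tag{5}$$

*The matrix in (5) is affine in $(x,\gamma)$, of size $r(n+1)$ and of degree at most $c(k+1)$, where $r$ and $c$ depend only on $S$.*

*Let $\gamma_l$ be the infimum of the $\gamma$ for which the LMI of index $l$ associated with (5) is solvable for some $x$. Then $\gamma_l$ is nonincreasing and converges to the, possibly infinite, infimum of the $\gamma$ for which (i) is solvable.* ■

*Proof.* The equivalence follows from Lemma 1 and Theorem 2. By the result of [3] just recalled, the sets of pairs $(x,\gamma)$ accepted at index $l$ increase with $l$, and their union is the set defined by (5). □

By Theorem 5*(a)*, when $d\geq2$ and $k\geq6$, no exact reformulation that is affine in the data can use fewer parameters than (5). On the other hand, our proof gives no estimate for $r$ and $c$, and we claim no computational advantage over [22].

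The second consequence describes the feasible sets themselves.

**Corollary 9.** *Let $N\geq2$, and let $K\subset\mathbb R^N$ contain the origin in its interior. The following properties are equivalent.*

*(i) $K$ is closed, convex and semialgebraic.*

*(ii) There exist commuting symmetric matrices $A_1,\dots,A_N$ with entries in $\mathcal T_{N-1}$ such that*
$$K=\{x\ :\ \forall z\in(\partial\mathbb D)^{N-1},\ x_1A_1(z)+\dots+x_NA_N(z)\leq I\}.$$

*Such a set is $(N-1)$-representable without auxiliary variables.* ■

*Proof.* Clearly *(ii)* implies *(i)*. Under *(i)*, the polar of $K$ is compact, convex and semialgebraic. Its boundary $S$ is nonempty, has dimension at most $N-1$, and satisfies
$$K=\{x:\forall y\in S,\ 1-x^Ty\geq0\}.$$
Apply Lemma 1 with Theorem 2*(iii)* to obtain *(ii)*, and with Theorem 2*(ii)* to obtain the last claim. □

By Theorem 5*(a)*, applied to translates of the cones $\mathcal P_6([-1;+1]^d)$, no number of parameters independent of $N$ suffices for all these sets, even with auxiliary variables.

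## A Appendix

We prove Lemma 3. We begin with a version of the theorem on totally real divisors in [19], in which the points are distinct and one of them is prescribed.

**Lemma 10.** *Let $Y$ be a smooth, geometrically irreducible, projective real curve, let $p\in Y(\mathbb R)$, and let $D$ be a real divisor of degree $h\geq1$. For arbitrarily large integers $e$, the divisor $eD$ is linearly equivalent to a sum of $eh$ distinct real points, one of which is $p$.* ■

*Proof.* In genus $0$, all divisors of the same degree are equivalent, so assume that the genus $g$ is positive. The real points of the Jacobian form a compact abelian Lie group, whose identity component $J^0$ is a $g$-dimensional torus of finite index. The map $u(q)=[q-p]$ sends the component $Y^0$ of $p$ in $Y(\mathbb R)$ into $J^0$. Define
$$\Phi:(Y^0)^g\to J^0,\qquad\Phi(q_1,\dots,q_g)=u(q_1)+\dots+u(q_g).$$
Its differential is given by the values at the $q_i$ of a basis of regular differential forms. These forms are linearly independent on $Y^0$, so the differential is invertible at some point. Hence $\Phi$ maps a nonempty open set $O$ diffeomorphically onto an open set $O'\subset J^0$. We may assume that each tuple in $O$ consists of distinct points, all different from $p$.

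Let $e$ be a large multiple of the index of $J^0$, and write $eh-1=tg+t'$ with $0\leq t'<g$. Choose distinct points $q'_1,\dots,q'_{t'}$ in $Y^0\setminus\{p\}$, and put
$$\zeta=e[D-hp]-\sum_iu(q_i')\in J^0,\qquad\mathcal B=\{(\zeta_1,\dots,\zeta_t)\in(O')^t:\zeta_1+\dots+\zeta_t=\zeta\}.$$
For all large $t$, multiplication by $t$ maps $O'$ onto $J^0$, so $\mathcal B$ is nonempty.

An element of $\mathcal B$ determines $t$ tuples in $O$. Together with $p$ and the $q_i'$, they form a divisor of degree $eh$ equivalent to $eD$. It remains to make its points distinct.

A coincidence between two tuples, or between a tuple and some $q'_i$, is a closed, nowhere dense condition on a pair $(\zeta_i,\zeta_j)\in(O')^2$. For $t\geq3$, the projection of $\mathcal B$ to any two factors is open, since a third factor can absorb small changes. The finitely many coincidences thus define a nowhere dense subset of $\mathcal B$, and any element outside it gives the required divisor. □

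*Proof of Lemma 3.* We first construct $X$ and $\phi$, by the usual uniformization argument, and then $\pi$.

• **1.** Let $Z_0$ be the real Zariski closure of $S$, which has the same dimension as $S$. By the finiteness theorem [4, Theorem 2.7.2], $S$ is a finite union of sets $\{y\in Z_0:g_1(y)\geq0,\dots,g_s(y)\geq0\}$. Each is the projection of the compact real algebraic set
$$\{(y,t):y\in Z_0,\ t_i^2=g_i(y),\ i=1,\dots,s\},$$
of dimension at most $m$. It therefore suffices to treat a compact, irreducible real algebraic set $Z$. We argue by induction on its dimension $d$, the case $d=0$ being trivial.

The projective closure $\bar Z$ is geometrically irreducible, since its real points are Zariski dense. By resolution of singularities [11], there is a morphism $\phi:\bar X\to\bar Z$ from a smooth, geometrically irreducible projective variety that is an isomorphism over a dense Zariski open subset $Z'$ of the affine part of $\bar Z$.

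The real points of $\phi^{-1}(Z')$ are dense in the manifold $\bar X(\mathbb R)$, and $Z$ is compact. Hence
$$Z'(\mathbb R)\subset\phi(\bar X(\mathbb R))\subset Z.$$
The remaining set $Z\setminus Z'(\mathbb R)$ is compact, algebraic and of smaller dimension, so it is covered by induction.

Embed $\bar X$ in a projective space. The locus sent to infinity by $\phi$ has no real points. Define it by real forms of a common positive degree, and let $s_0$ be the sum of their squares. Then $s_0$ has no real zero. The variety $X=\bar X\setminus\{s_0=0\}$ is affine, $\phi$ maps it to affine space, and $X(\mathbb R)=\bar X(\mathbb R)$ is compact. After a Veronese embedding, $s_0$ is a linear form.

• **2.** Fix $p\in X(\mathbb R)$, and suppose first that $d\geq2$. A general real hyperplane through $p$ cuts $\bar X$ in a smooth variety. This holds away from $p$ by Bertini's theorem, and at $p$ because the hyperplane does not contain the tangent space. The section is geometrically connected [10, III.7.9].

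Iterating, we find real linear forms $s_1,\dots,s_{d-1}$ that cut out, as a scheme, a smooth and geometrically irreducible curve $Y\subset\bar X$ through $p$. If $d=1$, we take $Y=\bar X$.

Apply Lemma 10 to the divisor of $s_0$ on $Y$. For large $e$, every section of $\mathcal O_Y(e)$ is the restriction of a form of degree $e$, by Serre's vanishing theorem [10, III.5.2]. We thus obtain a real form $s_d$ of degree $e$ whose zeros on $Y$ are real and simple, and include $p$. Put
$$\pi\stackrel{\rm def}{=}\Big(\frac{s_1}{s_0},\dots,\frac{s_{d-1}}{s_0},\frac{s_d}{s_0^e}\Big):X\to\mathbb A^d .$$
The fibre $\pi^{-1}(0)$ is the divisor of $s_d$ on $Y$. It is therefore reduced, consists of real points, and contains $p$.

Finally, $s_0,\dots,s_d$ have no common zero on $\bar X$, because $s_0$ has no real zero. Hence $(s_0^e:\dots:s_{d-1}^e:s_d)$ is a finite morphism $\bar X\to\mathbb P^d$, under which $X$ is the inverse image of $\mathbb A^d$. So $\mathbb R[X]$ is a finite module over $\mathbb R[\pi_1^e,\dots,\pi_{d-1}^e,\pi_d]$, and a fortiori over $\mathbb R[\pi_1,\dots,\pi_d]$. Thus $\pi$ is finite. The flatness of such a morphism, used in §3, is [12, Theorem 23.1]. □
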